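# Covariance Estimation with Many Sparse Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a fixed number of spikes, eigenvectors with $s$ nonzero entries reduce the sample size needed to estimate a $p\times p$ covariance matrix to the order $s\log p$. Existing spectral-norm guarantees either deteriorate with the number of spikes or require a common support. This paper removes both restrictions. We consider a sparse matrix plus any number of spikes, of any size, with orthonormal $s$-sparse eigenvectors. For $s\le\log_2p$, the sample size necessary and sufficient for estimation in relative spectral norm is $2^{\Theta(s)}\log p$. The number of spikes thus drops out of the rate, but every estimator pays a price exponential in the sparsity. For bounded spikes, the minimax spectral-norm rate in large samples is $2^{\Theta(s)}\sqrt{\log p/n}$. When $s$ is of order $\log^2p$, the sample size needed for consistency lies between $p^{1/2}$ and $p^{2/3}$, up to logarithms. The lower bounds hold with equal spikes and white noise, and come from an explicit construction of sparse orthonormal vectors.

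**JEL Classification:** C13, C38, C55

**Keywords:** Spiked covariance, Sparse principal components, Minimax rate, Sample complexity, Haar basis

## 1 Introduction

Eigenvalue shrinkage cannot correct the error in sample eigenvectors, so consistent covariance estimation in high dimensions needs further structure. Kutateladze and Seregina [2021] propose a doubly sparse model, in which a signal component with $s$-sparse eigenvectors is added to an error component with $m$ nonzero entries per row. For one bounded spike they give the rate $m\sqrt{s\log p/n}$. They leave a closer study of the multi-spike model to future work.

That study decides how much eigenvector sparsity is worth by itself. With a fixed number $r$ of spikes, the whole signal sits on $rs$ variables, and the problem is essentially one of variable selection. If the spikes represent local factors, however, their number grows with $p$ and their supports overlap. It is natural to ask whether $\log p$ observations, multiplied by some function of $s$ alone, are still enough. One might expect a polynomial in $s$, as for sparse covariance matrices.

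We show that such a function exists and that it is exponential. Without restricting the number or size of the spikes, the sample size $n^*$ needed for a small relative error satisfies
$$
c\,2^{s/10}\log p\;\le\;n^*\;\le\;C\,2^{8s}\log p,\qquad s\le\log_2p,\quad m\le2^s .
$$
The order of the exponent is sharp, although its constant is not determined. No method can have a guarantee that is polynomial in $s$ and $\log p$ and uniform in the number of spikes.

The lower bound is the main contribution. We make one variable weakly correlated with exponentially many others, so that no single correlation is detectable but their joint effect is large. Orthogonality then forces the eigenvectors to have further entries, and the obvious way of supplying these reveals the correlations. Our construction restores orthogonality without revealing them.

Section 2 reviews earlier work. Section 3 gives the model, the estimators and the main theorems. Section 4 constructs the least favorable design, and Section 5 concludes. Longer proofs are in the Appendix.

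**Notation.** Let $[k]=\{1,\dots,k\}$ and $a\wedge b=\min(a,b)$. Coordinate vectors are $\mathrm e_i$, and $\|x\|_0$ counts the nonzero entries of $x$. The spectral, Frobenius and max norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. For positive definite $\Sigma$, the relative spectral norm is $\|M\|_\Sigma=\|\Sigma^{-1/2}M\Sigma^{-1/2}\|$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\otimes$ for the Kronecker product. Positive constants $c,C$ may change between occurrences and depend only on the constant $K$ in Assumption 2.

## 2 Background & Related Literature

### 2.1 Sparse Eigenvectors

Johnstone and Lu [2009] show that variable selection restores the consistency of a sparse leading principal component. Cai et al. [2015] find the minimax spectral-norm rate when all spikes are supported on the same $s$ variables. For spikes of constant size it is $\sqrt{s\log(ep/s)/n}$. The recent multi-component analysis of Kumar et al. [2026] also assumes a common support.

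Vu and Lei [2013] allow each eigenvector its own support, which they call column sparsity, and study the Frobenius loss. For the spectral norm, Pati et al. [2014] obtain the rate $\sqrt{r^3s\log p\log n/n}$ in a sparse factor model.

The closest result is that of Gao and Zhou [2015]. For orthonormal $s$-sparse eigenvectors, bounded spikes, white noise and $r=O(\log p)$, they obtain $\sqrt{rs\log p/n}$ and ask whether this is optimal. Theorem 2 shows that it is not once $r\gg s4^s$. It also shows that the single-spike rate cannot hold uniformly in $r$.

### 2.2 Sparse Matrices

Thresholding estimates a covariance matrix with $m$ nonzero entries per row at the rate $m\sqrt{\log p/n}$ (Bickel and Levina [2008], Rothman et al. [2009]). Cai and Zhou [2012] prove this optimal in the sparse high-dimensional regime. Fan et al. [2013] threshold after removing pervasive factors. Given Proposition 1, the upper bound in Theorem 2 is the usual thresholding argument.

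Two further ideas are borrowed. Proposition 1 uses the disjoint-subcube argument behind Kraft's inequality and Hansel's lemma (Hansel [1964]). It is related to the work of Cheon and Shader [2000], who connect the sparsest orthogonal matrices having a full column with the Haar basis. Lemma 4 is a form of the elimination used in nested dissection and for hierarchically semiseparable matrices (George [1973], Chandrasekaran et al. [2006]). To our knowledge, the design in Section 4 and its statistical consequences are new.

## 3 Model

Let $X_1,\dots,X_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors, with sample covariance $S=n^{-1}\sum_iX_iX_i'$. Write $\Sigma=\Sigma_s+\Sigma_e$.

**Assumption 1** (Sparse spikes). *For some $0\le r\le p$,*
$$\Sigma_s=\sum_{j=1}^r\ell_ju_ju_j',$$
*where $\ell_j>0$, the $u_j$ are orthonormal, and $\|u_j\|_0\le s$.*

**Assumption 2** (Sparse error). *The symmetric matrix $\Sigma_e$ has at most $m$ nonzero entries per row, and $K^{-1}I\preceq\Sigma_e\preceq KI$ for a fixed $K\ge1$.*

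*Remark.* The number of spikes is unknown, and no eigengap is required.

Let $\mathcal F$ be the class of these covariance matrices, and let $\mathcal F_B$ be the subclass with all $\ell_j\le K$. We study the minimax risks
$$
\mathcal R=\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal F}\mathbb E\big(1\wedge\|\widehat\Sigma-\Sigma\|_\Sigma\big),
\qquad
\mathcal R_B=\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal F_B}\mathbb E\|\widehat\Sigma-\Sigma\|.
$$
Unbounded spikes make a relative loss necessary on $\mathcal F$. On $\mathcal F_B$ the two norms are equivalent. Throughout, $s\ge2$, $m\ge1$, $p\ge32$ and $n\ge\log p$. Put
$$
\varepsilon=\sqrt{\frac{\log p}{n}},\qquad\kappa=s2^{s-1}.
$$

Orthogonality limits the number of spikes that can involve any one variable.

**Proposition 1** (Bounded overlap). *Under Assumption 1, each coordinate lies in the support of at most $2^{s-1}$ of the $u_j$. Consequently, for every function $f:[0,\infty)\to\mathbb R$, the matrix $f(\Sigma_s)$ has at most $\kappa$ nonzero entries per row.*

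*Proof.* Fix a coordinate $i$. Consider the $u_j$ that are nonzero at $i$, and choose their signs so that this entry is positive. Let $\mathcal C_j$ be the set of sign vectors in $\{-1,1\}^{[p]\setminus\{i\}}$ that agree with the signs of $u_j$ on the rest of its support. It occupies at least a fraction $2^{1-s}$ of the cube.

If $\mathcal C_j$ and $\mathcal C_{j'}$ intersect, all coordinatewise products of $u_j$ and $u_{j'}$ are nonnegative, and the product at $i$ is positive. For $j\ne j'$ this contradicts orthogonality. The sets are therefore disjoint, which proves the first claim.

The second follows from $f(\Sigma_s)=f(0)I+\sum_j(f(\ell_j)-f(0))u_ju_j'$ and $1+(s-1)2^{s-1}\le\kappa$. □

*Example.* Take the orthogonal matrix of order $2^{s-1}$ whose rows are the constant vector and the Haar wavelets. Each column has $s$ nonzero entries, one of them in the first row. The bound $2^{s-1}$ is therefore attained.

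### 3.1 Estimator

In the minimizations below, we fix a countable dense subset of the feasible set and take its first element within $1/n$ of the infimum. This makes the estimators measurable.

For arbitrary spikes we match the variances of sparse linear combinations. Define
$$
\rho(A,B)=\sup_{0<\|x\|_0\le2\kappa}\left|\log\frac{x'Ax}{x'Bx}\right|,
$$
with the value $\infty$ if one of the quadratic forms vanishes. The estimator minimizes $\rho(B,S)$ over $B\in\mathcal F$.

**Theorem 1** (Arbitrary spikes). *We have*
$$
c\,\min\big\{1,\ (2^{s/20}\wedge p^{1/4})\,\varepsilon\big\}\;\le\;\mathcal R\;\le\;C\kappa^{5/2}(\kappa+m)\,\varepsilon,
$$
*and this estimator satisfies the upper bound.*

*Proof.* See Appendices A.2 and A.5. □

**Corollary 1.1.** *Let $m\le2^s$. For a sufficiently small constant $\eta_0>0$, let $n^*$ be the least $n\ge\log p$ with $\mathcal R\le\eta_0$. Then*
$$
c\,(2^{s/10}\wedge\sqrt p)\log p\;\le\;n^*\;\le\;C\min\{2^{8s}\log p,\ p\}.
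$$

The bound $Cp$ comes from the sample covariance, by Lemma 1. For all large $s$ and $p$, the corollary shows that $\log(n^*/\log p)$ is of order $s\wedge\log p$. In particular, eigenvectors with $5\log_2p$ nonzero entries already require at least $c\sqrt p\log p$ observations.

The exponential factor remains when the spikes are bounded. In that case it suffices to soft-threshold every entry of $S$ at $\tau=C_0\varepsilon$, where $C_0$ is a sufficiently large constant.

**Theorem 2** (Bounded spikes). *We have*
$$
c\,\big(2^{s/20}\wedge p^{1/4}\wedge\varepsilon^{-1/4}\big)\,\varepsilon\;\le\;\mathcal R_B\;\le\;C(\kappa+m)\,\varepsilon,
$$
*and soft thresholding satisfies the upper bound.*

*Proof.* See Appendices A.2 and A.5. □

**Corollary 2.1.** *If $m\le2^s\le p$ and $n\ge2^s\log p$, then*
$$
c\,2^{s/20}\sqrt{\frac{\log p}{n}}\;\le\;\mathcal R_B\;\le\;C\,s2^s\sqrt{\frac{\log p}{n}}.
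$$

Once $s$ exceeds $\log_2p$, the matrix $\Sigma$ may have dense rows and Proposition 1 gives no information. Orthogonality still helps, because both $\Sigma$ and $\Sigma^2$ have at most
$$N=3pm(s^2+m)$$
nonzero entries in total (Lemma 3). We use this in two stages.

Split the sample as evenly as possible, with sample covariances $S_1$ and $S_2$. First let $\widetilde\Sigma$ minimize $\|B-S_1\|_{\max}$ over $\mathcal F_B$. For $T\subseteq[p]$, let $E_T$ be the orthogonal projector onto $\operatorname{span}\{\mathrm e_i,\widetilde\Sigma\mathrm e_i:i\in T\}$. With $t=\lceil\sqrt{N/\varepsilon}\,\rceil$, the final estimator minimizes
$$
\Phi(B)=\max_{|T|\le4t}\|E_T(B-S_2)E_T\|+\sqrt{N\|B-\widetilde\Sigma\|_{\max}/t}\tag{1}
$$
over $B\in\mathcal F_B$.

**Theorem 3** (Larger supports). *We have*
$$
c\,\min\big\{1,\ (2^{\sqrt s/2}\wedge p^{1/4})\,\varepsilon\big\}\;\le\;\mathcal R_B\;\le\;CN^{1/4}\varepsilon^{3/4},
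$$
*and the two-stage estimator satisfies the upper bound.*

*Proof.* See Appendices A.2 and A.5. □

For example, let $m$ be fixed and $s=\lceil(\log_2p)^2\rceil$. Uniform consistency then requires $n\gg\sqrt p\log p$, and it is achieved when $n\gg p^{2/3}(\log p)^{11/3}$. The gain over the sample covariance is polynomial, but logarithmic dependence on $p$ is lost.

Under approximate sparsity this loss occurs even with a constant radius.

**Theorem 4** (Approximate sparsity). *Fix $q\in(0,1]$ and let $D_q=(2^{q/2}-1)^{-1}$. Consider all matrices $\Sigma=I+\sum_ju_ju_j'$ with orthonormal $u_j$ satisfying $\|u_j\|_q^q\le D_q^2+2D_q+3$. The minimax spectral-norm risk over this class is at least $c\min\{1,p^{1/4}\varepsilon\}$.*

*Proof.* See Appendix A.5. □

*Remark.* The lower bounds in Theorems 2–4 use only matrices $I+P$, where $P$ is an orthogonal projector. They therefore also apply to estimating the principal subspace in spectral norm, with an eigengap of one.

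### 3.2 Factor Model framework

Let $X_i=\Lambda F_i+Z_i$, where the factors $F_i$ have identity covariance and the independent disturbances $Z_i$ have covariance $\Sigma_e$. Assumption 1 says that the columns of $\Lambda$ are sparse under the principal-components normalization, in which $\Lambda'\Lambda$ is diagonal. Theorem 1 covers any mixture of weak and strong factors. Its loss is the largest relative error in the estimated variance of a portfolio.

The normalization matters. Consider the nonorthogonal loadings $\mathrm e_j+\xi_j\mathrm e_1/\sqrt p$, $j=2,\dots,p$, with arbitrary signs $\xi_j$. Each has two nonzero entries. Yet the first row of $\Lambda\Lambda'$ is dense, and no entry outside the first row and column depends on the signs. Orthogonality excludes this example, which is why the lower bounds need a less direct construction.

## 4 Least favorable design

Let $k=2^d$, let $\iota\in\mathbb R^k$ have all entries $k^{-1/2}$, and put $\Pi=\iota\iota'$ and $Q=I_k-\Pi$. For each dyadic interval $J\subseteq[k]$ of length at least two, the Haar vector equals $|J|^{-1/2}$ on the left half of $J$, equals $-|J|^{-1/2}$ on the right half, and vanishes elsewhere. These $k-1$ vectors form an orthonormal basis $\mathcal H$ of $\iota^\perp$. Each index lies in $d$ of their supports.

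A decomposition $M=\sum_\phi\phi\phi'$ has *overlap* at most $\omega$ if each index lies in the support of at most $\omega$ of the vectors $\phi$. Bounds on the overlap add under sums and multiply under Kronecker products.

The key step is to decompose
$$G_b=(I_k-b\Pi)\otimes Q,\qquad0<b\le1,$$
with small overlap. Tensor products of Haar vectors give an overlap quadratic in $d$. An exponential lower bound requires a linear one.

**Proposition 2** (Decomposition). *The matrix $G_b$ has a decomposition with at most $2k(k-1)$ terms and overlap at most*

*(i) $d^2$, if $b=1$;*

*(ii) $8d+2$, if $b=k^{-2}$.*

*Proof.* See Appendix A.3. □

Fix one of these two decompositions, and choose $\gamma$ with
$$
0<\gamma\le1/8,\qquad k\gamma(b^{-1}-1)\le1.\tag{2}
$$
Put $\lambda=1+\gamma^2/b$ and $\delta=\sqrt{1-(1-\gamma)^2/\lambda}$. Let $U$ be the matrix with $k^2$ columns whose rows are the vectors $\phi$ of the decomposition, together with
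$$
\begin{aligned}
\alpha_0&=\delta\,\iota\otimes\iota,\\
\alpha_a&=\lambda^{-1/2}(\mathrm e_a\otimes\iota-\gamma\,\iota\otimes\mathrm e_a),&&a\in[k],\\
\beta_h&=\lambda^{-1/2}(\gamma b^{-1/2}\,h\otimes\iota+b^{1/2}\,\iota\otimes h),&&h\in\mathcal H.
\end{aligned}\tag{3}
$$
We call $\alpha_0$ the hub and $\alpha_1,\dots,\alpha_k$ the hidden rows.

**Proposition 3** (Sparse orthonormal design). *The columns of $U$ are orthonormal. Each has at most $d^2+2d+3$ nonzero entries in case (i), and at most $10d+5$ in case (ii). If $k=1$, the only column has two. Moreover,*
$$
\gamma\le\delta^2\le3\gamma,\qquad
\sum_{a=1}^k(1-\|\alpha_a\|^2)\le3\gamma,\qquad
\frac1{\sqrt k}\sum_{a=1}^k\alpha_a=\sqrt{1-\delta^2}\;\iota\otimes\iota.\tag{4}
$$

*Proof.* See Appendix A.3. □

The second relation in (4) says that the hidden variables lie almost entirely in the column space of $U$. Each therefore resembles an independent variable carrying its own spike. The third says that their normalized sum is nevertheless correlated with the hub. We now place them among variables that really are independent.

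Suppose $32k^2\le p$ and put $g=\lfloor p/(2k)\rfloor$, so that $g\ge\max\{16,\sqrt p\}$. There are at most $2k^2$ rows of $U$ that are not hidden. Assign them to fixed coordinates, with the hub at coordinate 1. From the remaining coordinates choose $k$ disjoint groups, each containing $g$ *candidates*.

For $\theta\in[g]^k$, place $\alpha_a$ at candidate $\theta_a$ of group $a$. Filling all other rows with zeros gives a $p\times k^2$ matrix $U_\theta$. For $\ell\ge1$ define
$$
P_\theta=U_\theta U_\theta'+\sum_{i\text{ an unselected candidate}}\mathrm e_i\mathrm e_i',
\qquad\Sigma_\theta=I+\ell P_\theta.\tag{5}
$$
The $P_\theta$ are orthogonal projectors of equal rank. The range of each has an orthonormal basis consisting of the columns of $U_\theta$ and coordinate vectors.

**Proposition 4** (Risk at the design). *If $\ell\gamma\le1\wedge(k\varepsilon^2/192)$, then every estimator satisfies*
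$$
\max_\theta\ \mathbb P_\theta\Big(\|\widehat\Sigma-\Sigma_\theta\|_{\Sigma_\theta}>\sqrt{\ell\gamma}/16\Big)\ge\frac12.
$$

*Proof.* See Appendix A.4. □

## 5 Concluding Remarks

Exactly sparse eigenvectors permit covariance estimation from a sample size logarithmic in the dimension, whatever the number and strength of the spikes. The price is exponential in the support size. Any guarantee that is polynomial in $s\log p$ must therefore use more structure, such as few spikes, a common support, or few spikes per variable.

Several questions remain open. The base of the exponential is not determined. For bounded spikes, Corollary 2.1 gives the order of the exponent in large samples, but our lower bound on the sample size for consistency alone grows like $2^{\sqrt s}\log p$. The exponents $1/2$ and $2/3$ following Theorem 3 do not match, and the estimators in Theorems 1 and 3 are not computationally efficient. Finally, our designs have a dense eigenvector in the noise space. We do not know whether the exponential price persists when all $p$ eigenvectors are sparse.

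## Appendix

### A.1 Useful Lemmas

We repeatedly bound the spectral norm of a symmetric matrix by its largest absolute row sum. Put $\psi(y)=\sqrt{y/n}+y/n$.

**Lemma 1.** *Fix at most $e^a$ subspaces of $\mathbb R^p$, each of dimension at most $a\ge1$. Let $\zeta$ be the supremum of $|x'Sx/x'\Sigma x-1|$ over their nonzero vectors. Then*
$$\mathbb P\big(\zeta>C\psi(a+v)\big)\le2e^{-v}\quad(v\ge0),\qquad\mathbb E\zeta\le C\psi(a).$$

*Proof.* On one subspace, whitening turns the supremum into the spectral error of a standard Gaussian sample covariance in dimension at most $a$. This exceeds $C\psi(a+y)$ with probability at most $2e^{-y}$ (Vershynin [2018], Theorem 4.6.1). Take $y=a+v$, apply a union bound, and integrate. □

Applied to the coordinate planes, Lemma 1 shows that for $\Sigma\in\mathcal F_B$ and a sufficiently large $C_0$,
$$
\mathbb P\big(\|S-\Sigma\|_{\max}>C_0\varepsilon+C\psi(v)\big)\le2p^{-2}e^{-v},\qquad v\ge0.\tag{6}
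$$

**Lemma 2.** *For $A,B\in\mathcal F$,*
$$\|B-A\|_A\le2K^2\kappa^2(\kappa+m)\big(e^{\rho(A,B)}-1\big).$$

*Proof.* Write $A=A_s+A_e$ as in Assumptions 1 and 2, and let $W=(I+A_s)^{-1/2}$. Then $K^{-1}I\preceq WAW\preceq KI$. By Proposition 1, $W$ has at most $\kappa$ nonzero entries per row and column, and $B-A$ has at most $2(\kappa+m)$. Thus $M=W(B-A)W$ has at most $2\kappa^2(\kappa+m)$.

If $z$ is a unit vector with at most two nonzero entries, then $\|Wz\|_0\le2\kappa$. Hence
$$|z'Mz|\le(e^{\rho(A,B)}-1)\,z'WAWz\le K(e^{\rho(A,B)}-1).$$
This bounds the norm of every $2\times2$ principal submatrix of $M$, and so bounds $\|M\|_{\max}$. The row-sum bound and $\|B-A\|_A\le K\|M\|$ finish the proof. □

**Lemma 3.** *For $A\in\mathcal F_B$, both $A$ and $A^2$ have at most $N$ nonzero entries. For $A,B\in\mathcal F_B$ and an integer $t\ge1$, there is $T\subseteq[p]$ with $|T|\le2t$ such that*
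$$\|(B-A)x\|^2\le16KN\|B-A\|_{\max}/t$$
*for every unit vector $x$ orthogonal to $\{\mathrm e_i,A\mathrm e_i:i\in T\}$.*

*Proof.* By orthogonality, $A_s^2=\sum_j\ell_j^2u_ju_j'$. So $A_s$ and $A_s^2$ each have at most $ps^2$ nonzero entries. The products $A_sA_e$ and $A_eA_s$ each have at most $ps^2m$, and $A_e^2$ has at most $pm^2$. This proves the first claim.

Put $\Delta=B-A$, $\mu=\|\Delta\|_{\max}$ and $\Gamma=B^2-A^2=B\Delta+\Delta A$. Both $\Delta$ and $\Gamma$ have at most $2N$ nonzero entries. Since $\|A\|,\|B\|\le2K$, we have $\|\Gamma\|_F\le4K\|\Delta\|_F\le4K\sqrt{2N}\mu$. Therefore
$$\sum_{i,j}|\Delta_{ij}|\le2N\mu,\qquad\sum_{i,j}|\Gamma_{ij}|\le8KN\mu.$$

If $t\ge p$, take $T=[p]$. Otherwise let $T$ contain the $t$ rows of largest absolute sum in each matrix. The principal submatrices of $\Delta$ and $\Gamma$ on $T^c$ then have norms at most $2N\mu/t$ and $8KN\mu/t$.

For $x$ as in the statement, both $x$ and $Ax$ vanish on $T$. Since $\Delta^2=\Gamma-A\Delta-\Delta A$,
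$$\|\Delta x\|^2=x'\Gamma x-2(Ax)'\Delta x\le16KN\mu/t.\qquad\square$$

**Lemma 4.** *Let $k=2^d$. Suppose a positive semidefinite $k\times k$ matrix $M$ is the sum of a tridiagonal matrix and a matrix of rank at most one. Then $M$ has a decomposition with $\operatorname{rank}(M)$ terms and overlap at most $3d+1$.*

*Proof.* Choose vectors $v_1,\dots,v_k$ with Gram matrix $M$. For a dyadic interval $J$, let $r_J=\operatorname{rank}(M_{J^c,J})$. At most two entries of the tridiagonal part lie in this block, so $r_J\le3$. Also $r_{[k]}=0$. Define
$$V_J=\operatorname{span}\{v_j:j\in J\},\qquad W_J=\{x\in V_J:x\perp v_j\text{ for all }j\notin J\}.$$
The map $x\mapsto(x'v_j)_{j\notin J}$ has rank $r_J$ on $V_J$, so $\dim W_J=\dim V_J-r_J$.

If $J$ has halves $J_0,J_1$, then $W_{J_0}$ and $W_{J_1}$ are orthogonal subspaces of $W_J$. Let $Y_J$ be the orthogonal complement of their sum in $W_J$. Since $\dim V_J\le\dim V_{J_0}+\dim V_{J_1}$,
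$$\dim Y_J\le r_{J_0}+r_{J_1}-r_J.$$
For a singleton put $Y_J=W_J$, so that $\dim Y_J\le1-r_J$.

The $Y_J$ form an orthogonal decomposition of $W_{[k]}=V_{[k]}$. Choose an orthonormal basis of each, and associate with each basis vector $y$ the vector $\phi=(y'v_j)_{j\le k}$. Then $M=\sum\phi\phi'$, with $\operatorname{rank}(M)$ terms.

If $y\in Y_J$, then $\phi$ is supported on $J$. An index $j$ therefore lies in at most $\sum_{J\ni j}\dim Y_J$ supports. Along this chain of intervals the dimension bounds telescope to one plus the ranks $r_{J'}$ of the $d$ sibling intervals $J'$. This is at most $3d+1$. □

### A.2 Proofs of the Upper Bounds

**Theorem 1.** We may assume $\kappa\varepsilon^2\le1$, since the loss is at most one. Apply Lemma 1 to the coordinate subspaces of dimension $2\kappa\wedge p$. This gives $\mathbb E\zeta\le C\sqrt\kappa\,\varepsilon$.

If $\zeta\le1/4$, then $\rho(\Sigma,S)\le2\zeta$. The definition of the estimator and the triangle inequality give $\rho(\widehat\Sigma,\Sigma)\le4\zeta+1/n\le2$. By Lemma 2 and the inequality $e^y-1\le4y$ on $[0,2]$,
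$$1\wedge\|\widehat\Sigma-\Sigma\|_\Sigma\le C\kappa^2(\kappa+m)(\zeta+1/n).$$
This also holds trivially when $\zeta>1/4$. Take expectations. □

**Theorem 2.** Let $\xi=\max\{0,\|S-\Sigma\|_{\max}-\tau\}$. By (6), $\mathbb E\xi\le Cp^{-2}n^{-1/2}$. The thresholding error is at most $\xi$ at a zero entry of $\Sigma$, and at most $2\tau+\xi$ at any other entry. Proposition 1 gives
$$\|\widehat\Sigma-\Sigma\|\le2(\kappa+m)\tau+p\xi.$$
Take expectations. □

**Theorem 3.** Since $\widehat\Sigma\in\mathcal F_B$, we may assume $N\varepsilon^3\le1$. Then $t\varepsilon^2\le2\sqrt{N\varepsilon^3}\le2$.

Apply Lemma 3 with $A=\widetilde\Sigma$, once for $B=\Sigma$ and once for $B=\widehat\Sigma$. Let $T$ be the union of the two sets, so $|T|\le4t$. For both choices of $B$,
$$\|(B-\widetilde\Sigma)(I-E_T)\|\le4\sqrt{KN\|B-\widetilde\Sigma\|_{\max}/t}.$$
Every symmetric $M$ satisfies $\|M\|\le\|E_TME_T\|+2\|M(I-E_T)\|$. Taking $M=\widehat\Sigma-\Sigma$ and using (1),
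$$\|\widehat\Sigma-\Sigma\|\le8\sqrt K\big(\Phi(\widehat\Sigma)+\Phi(\Sigma)\big)\le8\sqrt K\big(2\Phi(\Sigma)+1/n\big).$$

The projectors in (1) are independent of $S_2$. There are at most $(p+1)^{4t}$ of them, each of rank at most $8t$. Conditionally on $S_1$, Lemma 1 bounds the expectation of the first term of $\Phi(\Sigma)$ by $C\sqrt t\,\varepsilon$.

Also $\|\widetilde\Sigma-\Sigma\|_{\max}\le2\|S_1-\Sigma\|_{\max}+1/n$. By (6) and Jensen's inequality, the second term has expectation at most $C\sqrt{N\varepsilon/t}$. By the choice of $t$, both bounds are at most $C(N\varepsilon^3)^{1/4}$. □

### A.3 Proofs of Propositions 2 and 3

**Proposition 2.** If $k=1$, then $G_b=0$ and we use the empty decomposition. Let $k\ge2$. In case (i), $G_1=Q\otimes Q$, and we use the vectors $h\otimes\tilde h$ with $h,\tilde h\in\mathcal H$.

In case (ii), introduce the scaled path Laplacian
$$L=\frac14\sum_{a=1}^{k-1}(\mathrm e_a-\mathrm e_{a+1})(\mathrm e_a-\mathrm e_{a+1})'.$$
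This decomposition has overlap at most two. The kernel of $L$ is spanned by $\iota$. Its other eigenvalues are $\sin^2(\pi j/(2k))$ for $1\le j<k$, and these lie in $[k^{-2},1]$. Thus $bQ\preceq L\preceq Q$. Since $Q+\Pi=I_k$,
$$G_b=I_k\otimes(Q-L)+Q\otimes L+\Pi\otimes(L-bQ).\tag{7}$$

Both $Q-L$ and $L-bQ$ satisfy Lemma 4 and have rank at most $k-1$. The three terms of (7) therefore have overlaps at most $3d+1$, $2d$ and $3d+1$. They use at most $k(k-1)$, $(k-1)^2$ and $k-1$ vectors. Adding these bounds proves the claim. □

**Proposition 3.** We show that the outer products of the rows sum to the identity. Let $\alpha(x)=\lambda^{-1/2}(x\otimes\iota-\gamma\,\iota\otimes x)$. This map is linear, so a change of orthonormal basis gives
$$\sum_{a=1}^k\alpha_a\alpha_a'=\alpha(\iota)\alpha(\iota)'+\sum_{h\in\mathcal H}\alpha(h)\alpha(h)'.$$
We have $\alpha(\iota)=\sqrt{1-\delta^2}\,\iota\otimes\iota$. This proves the last relation in (4) and gives
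$$\alpha(\iota)\alpha(\iota)'+\alpha_0\alpha_0'=\Pi\otimes\Pi.$$

For $h\in\mathcal H$, put $x=h\otimes\iota$ and $y=\iota\otimes h$. The cross terms cancel in
$$\alpha(h)\alpha(h)'+\beta_h\beta_h'=\frac{(1+\gamma^2/b)\,xx'+(\gamma^2+b)\,yy'}{\lambda}=xx'+b\,yy'.$$
Summing over $h$ and adding the rows $\phi$,
$$U'U=\Pi\otimes\Pi+Q\otimes\Pi+b\,\Pi\otimes Q+G_b=I_{k^2}.$$

Each column meets the hub, at most two hidden rows, and at most $2d$ of the rows $\beta_h$. Proposition 2 gives the stated sparsity. For $k=1$, only $\alpha_0$ and $\alpha_1$ are present.

Finally, $\delta^2\ge1-(1-\gamma)^2\ge\gamma$, and $\|\alpha_a\|^2=(1+\gamma^2-2\gamma/k)/\lambda$ for $a\in[k]$. By (2),
$$
\delta^2=\frac{2\gamma+\gamma^2(b^{-1}-1)}{\lambda}\le\frac{2\gamma+k\gamma^2(b^{-1}-1)}{\lambda}=\sum_{a=1}^k(1-\|\alpha_a\|^2)\le3\gamma.\qquad\square
$$

### A.4 Proof of Proposition 4

*Packing.* Let $\Theta\subseteq[g]^k$ be a largest set whose distinct elements differ in at least $k/2$ positions. The constant words show that $|\Theta|\ge g\ge16$. A Hamming ball of radius $k/2$ has at most $2^kg^{k/2}$ elements, so $|\Theta|\ge(\sqrt g/2)^k\ge g^{k/4}$. Hence
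$$\log|\Theta|\ge\max\{4\log2,\ (k\log p)/8\}.\tag{8}$$

*Divergence.* Consider the projector $I-P_\theta$. Its principal submatrix on the noncandidate coordinates does not depend on $\theta$.

The squared norm of a row of a projector equals its diagonal entry. For $I-P_\theta$ this is zero at an unselected candidate, and $1-\|\alpha_a\|^2$ at the selected candidate of group $a$. By (4) and symmetry, the squares of all entries outside the common submatrix sum to at most $6\gamma$. Therefore
$$\|P_\theta-P_{\theta'}\|_F^2\le24\gamma.$$

The $\Sigma_\theta$ have equal determinants, and $\Sigma_\theta^{-1}=I-\frac{\ell}{1+\ell}P_\theta$. The Kullback–Leibler divergence between two sample distributions is thus
$$
\frac n2\operatorname{tr}(\Sigma_{\theta'}^{-1}\Sigma_\theta-I)=\frac{n\ell^2}{4(1+\ell)}\|P_\theta-P_{\theta'}\|_F^2\le6n\ell\gamma\le\frac{k\log p}{32}.\tag{9}
$$

If all pairwise divergences are at most $D$, Fano's inequality says that every decoder errs under some $\theta\in\Theta$ with probability at least $1-(D+\log2)/\log|\Theta|$ (Yu [1997]). By (8) and (9), this probability is at least $1/2$.

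*Separation.* Let $z_\theta$ equal $k^{-1/2}$ at the selected candidates and zero elsewhere. Define the unit vectors
$$\nu_\theta=\sqrt{1-\delta^2}\,\mathrm e_1-\delta z_\theta,\qquad w_\theta=\delta\,\mathrm e_1+\sqrt{1-\delta^2}\,z_\theta.$$
By (3) and (4), $U_\theta'\nu_\theta=0$ and $U_\theta'w_\theta=\iota\otimes\iota$. The latter has norm one. Both $\nu_\theta$ and $w_\theta$ vanish at the unselected candidates, so $P_\theta\nu_\theta=0$ and $P_\theta w_\theta=w_\theta$.

For distinct $\theta,\theta'\in\Theta$ we have $z_\theta'z_{\theta'}\le1/2$. Also $\delta^2(1-\delta^2)\ge\gamma/2$, by (2) and (4). Hence
$$
\nu_\theta'(\Sigma_{\theta'}-\Sigma_\theta)w_{\theta'}=\ell\,\nu_\theta'w_{\theta'}=\ell\delta\sqrt{1-\delta^2}\,(1-z_\theta'z_{\theta'})\ge\frac\ell2\sqrt{\gamma/2}.
$$
Since $\nu_\theta'\Sigma_\theta\nu_\theta=1$ and $w_{\theta'}'\Sigma_\theta w_{\theta'}\le2\ell$,
$$\|\Sigma_{\theta'}-\Sigma_\theta\|_{\Sigma_\theta}\ge\sqrt{\ell\gamma}/4.\tag{10}$$

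*Conclusion.* Let $\eta=\sqrt{\ell\gamma}/16\le1/16$. Suppose one matrix had relative error at most $\eta$ for both $\Sigma_\theta$ and $\Sigma_{\theta'}$. Comparing quadratic forms would give
$$\frac{1-\eta}{1+\eta}\Sigma_\theta\preceq\Sigma_{\theta'}\preceq\frac{1+\eta}{1-\eta}\Sigma_\theta.$$
The left side of (10) would then be at most $3\eta$, a contradiction. An estimate with relative error at most $\eta$ therefore identifies $\theta\in\Theta$, and the Fano bound proves the claim. □

### A.5 Proofs of the Lower Bounds

For $x>0$, let $\langle x\rangle$ be the largest power of two not exceeding $\max\{1,x\}$. Thus $\langle x\rangle\ge x/2$.

Each choice below satisfies (2), $32k^2\le p$ and the hypothesis of Proposition 4. The relative risk over the family (5) is then at least $\sqrt{\ell\gamma}/32$. Since $\Sigma_\theta\succeq I$, the spectral-norm risk has the same lower bound.

**Theorem 1.** Take
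$$k=\big\langle2^{(s-5)/10}\wedge\sqrt{p/32}\big\rangle,\quad b=k^{-2},\quad\ell=8k^3,\quad\gamma=\ell^{-1}\min\{1,k\varepsilon^2/192\}.$$
Either $k=1$ or $10d+5\le s$. By Proposition 3, $\Sigma_\theta\in\mathcal F$ with $\Sigma_e=I$. The risk is at least $c\min\{1,\sqrt k\,\varepsilon\}$. □

**Theorem 2.** Take
$$k=\big\langle2^{(s-5)/10}\wedge\sqrt{p/32}\wedge\varepsilon^{-1/2}\big\rangle,\quad b=k^{-2},\quad\ell=1,\quad\gamma=k\varepsilon^2/192.$$
Since $\varepsilon\le1$, we have $k^4\varepsilon^2\le1$, which gives (2). Now $\Sigma_\theta\in\mathcal F_B$, and the risk is at least $c\sqrt k\,\varepsilon$. □

**Theorem 3.** Take
$$k=\big\langle2^{\sqrt{s-2}-1}\wedge\sqrt{p/32}\big\rangle,\quad b=\ell=1,\quad\gamma=\min\{1/8,k\varepsilon^2/192\}.$$
Either $k=1$ or $d^2+2d+3\le s$, so $\Sigma_\theta\in\mathcal F_B$. Since $\sqrt{s-2}\ge\sqrt s-\sqrt2$, we have $k\ge c(2^{\sqrt s}\wedge\sqrt p)$. The risk is at least $c\min\{1,\sqrt k\,\varepsilon\}$. □

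**Theorem 4.** Take $k=\langle\sqrt{p/32}\rangle$, and define $b,\ell,\gamma$ as in the preceding proof. It remains to bound the $\ell_q$ norms of the columns of $U$. For each $a\in[k]$,
$$\sum_{h\in\mathcal H}|h_a|^q=\sum_{i=1}^d2^{-qi/2}\le D_q.$$

Consider the column indexed by $(a,a')$. The rows $h\otimes\tilde h$ contribute at most $D_q^2$ to its sum of $q$-th powers. Its entry in row $\beta_h$ is at most $|h_a|+|h_{a'}|$ in absolute value, so these rows contribute at most $2D_q$. At most three nonzero entries remain, each bounded by one. Thus $\Sigma_\theta$ belongs to the stated class, and the risk is at least $c\min\{1,p^{1/4}\varepsilon\}$. □

## References

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *The Annals of Statistics*, 36(6):2577–2604.

Cai, T. T., Ma, Z., and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 161:781–815.

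Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *The Annals of Statistics*, 40(5):2389–2420.

Chandrasekaran, S., Gu, M., and Pals, T. (2006). A fast ULV decomposition solver for hierarchically semiseparable representations. *SIAM Journal on Matrix Analysis and Applications*, 28(3):603–622.

Cheon, G.-S. and Shader, B. L. (2000). Sparse orthogonal matrices and the Haar wavelet. *Discrete Applied Mathematics*, 101:63–76.

Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society: Series B*, 75(4):603–680.

Gao, C. and Zhou, H. H. (2015). Rate-optimal posterior contraction for sparse PCA. *The Annals of Statistics*, 43(2):785–818.

George, A. (1973). Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis*, 10(2):345–363.

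Hansel, G. (1964). Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *Comptes Rendus de l'Académie des Sciences*, 258:6037–6040.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association*, 104(486):682–693.

Kumar, S., Sarkar, P., Tian, K., and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

Kutateladze, V. and Seregina, E. (2021). High-dimensional covariance estimation. Working paper.

Pati, D., Bhattacharya, A., Pillai, N. S., and Dunson, D. (2014). Posterior contraction in sparse Bayesian factor models for massive covariance matrices. *The Annals of Statistics*, 42(3):1102–1130.

Rothman, A. J., Levina, E., and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *Journal of the American Statistical Association*, 104(485):177–186.

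Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *The Annals of Statistics*, 41(6):2905–2947.

Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pages 423–435. Springer.
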